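# Sparse versus spurious: the outlier threshold of overcomplete dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding learns a dictionary by minimizing an $\ell^1$-penalized reconstruction error over training signals, some of which may be outliers. Gribonval, Jenatton and Bach showed that a local minimum persists near the reference dictionary, at arbitrarily fine resolution, while the outlier mass stays below a threshold proportional to $(A/p)^{3/2}$. Here $p$ is the number of atoms and $A$ is the lower frame bound. We determine how far this can be improved. At the resolution they consider, the best exponent is $1$. If the error only has to vanish with the penalty, the best exponent is $1/2$. One family of dictionaries, which includes explicit pairs of incoherent orthonormal bases, attains both limits. We also find the threshold of each individual dictionary. For $k$-sparse signals in an incoherent tight frame of redundancy at least two, it is $(k/p)\,\mathbb E|\alpha|/\Lambda$, up to a relative error of the order of the cumulative coherence. The *leverage* $\Lambda$ is the largest coefficient that basis pursuit can assign to a unit vector. It tends to $\sqrt2$ for both Dirac–Hadamard and highly redundant random dictionaries.

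## I. Introduction

Many methods in signal processing and machine learning represent each signal by a few atoms of a dictionary. When no suitable dictionary is known, one is learned from examples, usually by minimizing an $\ell^1$-penalized reconstruction error [2], [3]. Real training sets also contain signals unrelated to the dictionary being sought, so it matters how much contamination this procedure survives.

**Identifiability with outliers.** Suppose that $n$ inliers are $k$-sparse in a reference dictionary $D^o\in\mathbb R^{m\times p}$. The *mass* $\tau$ of a set of outliers is the sum of their Euclidean norms divided by $n$. Gribonval, Jenatton and Bach [1, Theorem 2] proved that the cost with penalty $\lambda$ has a local minimum within distance $r=\rho\lambda/\mathbb E|\alpha|$ of $D^o$ provided that, up to a sampling term,

$$\tau\le \frac16\,\frac{\mathbb E\alpha^2}{\mathbb E|\alpha|}\,\frac{k^{3/2}}{p}\,(\rho-C_{\min})\Big(\frac Ap\Big)^{3/2}.\tag{1}$$

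The moments are those of a nonzero coefficient, and $\rho$ lies in an interval $(C_{\min},C_{\max})$ recalled below. The bound does not deteriorate as $\lambda\to0$, a property they call resolution independence. They give no converse.

**Contributions and related work.** Local identifiability by $\ell^1$ minimization was established for bases by Gribonval and Schnass [4], and for overcomplete dictionaries by Geng, Wang and Wright [5]. We use their idea of describing the first-order behavior of the cost by dual certificates. For bases, Wu and Yu [6] and Wang, Wu and Yu [7] obtained essentially necessary and sufficient conditions. These works do not give thresholds for adversarial outliers. To our knowledge, (1) is the best resolution-independent guarantee available for overcomplete dictionaries. Table I compares it with our results.

Three further ideas come from elsewhere. The link between leverage and loss of exact fit is classical in $L_1$ regression [8]. Boundedness of basis pursuit solutions for random matrices, which gives $\Lambda=O(1)$, follows from the work of Wojtaszczyk [9]. Our construction starts from the Dirac combs familiar from uncertainty principles [10].

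| Result | Resolution | Tolerated mass | Matching converse |
|---|---|---|---|
| [1, Theorem 2] | $\asymp\lambda/\sqrt k$ | $\frac kp\,m^{-3/2}$ | none |
| Theorem 4 | $\asymp\lambda/\sqrt k$ | $\frac kp\,m^{-1}$ | worst dictionary, up to constants |
| Theorem 3 | $O(\lambda)$ | $\frac kp\,k\,m^{-1/2}$ | worst dictionary, up to constants |
| Theorem 1 | $O(\lambda)$ | $\frac kp\,\Lambda^{-1}$ | every dictionary, up to $1+O(\mu_k)$ |

*Table I. Incoherent tight frames with $p\ge2m$, coefficients $\pm1$ and large $n$. The first two rows use the hypotheses of [1].*

**Main contributions.**

1. We determine the outlier threshold of each incoherent, well-conditioned dictionary with $p\ge 2m$, with an asymptotically exact constant. The nonzero coefficients may be dependent, and the restriction $p\lesssim m^2$ of [1] is not needed.
2. We evaluate this constant for the Dirac–Hadamard pair and for the spherical ensemble.
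3. We show that the exponent $3/2$ in (1) can be lowered to $1$ and no further. If any error vanishing with $\lambda$ is accepted, it can be lowered to $1/2$ and no further.

## II. Problem statement

**Notations.** Let $\mathcal D$ be the set of $m\times p$ matrices with unit columns. Local minima are relative to $\mathcal D$, and distances are in Frobenius norm. The atoms of $D^o$ are $d_1,\dots,d_p$, and $G=(D^o)^\top D^o$. For an index set $J$, $D^o_J$ is the corresponding submatrix, $G_J$ its Gram matrix, $(D^o_J)^+$ its pseudo-inverse and $P_J$ the orthogonal projector onto its range. We set $\theta=k/p$.

### A. Background on sparse coding

For $x\in\mathbb R^m$ and $\lambda>0$, let

$$f^\lambda_x(D)=\min_\beta\ \tfrac1{2\lambda}\|x-D\beta\|_2^2+\|\beta\|_1,\qquad f^0_x(D)=\|x\|_D=\min_{D\beta=x}\|\beta\|_1 .$$

Let $F^\lambda=F^\lambda_{\rm in}+F^\lambda_{\rm out}$ be the sum of $f_x^\lambda$ over inliers and outliers. For $\lambda>0$ this is a positive multiple of the cost in [1], and $F^0$ is the criterion of [4], [5].

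With $\mathcal K(D)=\{u:\|D^\top u\|_\infty\le1\}$, convex duality gives, for $\lambda\ge0$,

$$f_x^\lambda(D)=\max_{u\in\mathcal K(D)}\ \langle u,x\rangle-\tfrac\lambda2\|u\|_2^2 .\tag{2}$$

A pair $(\beta,u)$ is optimal exactly when

$$x-D\beta=\lambda u,\qquad u\in\mathcal K(D),\qquad \langle u,D\beta\rangle=\|\beta\|_1 .\tag{3}$$

We call $\beta$ a *minimal code* if $\|\beta\|_1=\|D\beta\|_D$. Equivalently, some $u$ satisfies the last two conditions in (3), and we call it a *certificate* of $\beta$. By (3), an optimal $\beta$ for any $\lambda$ is a minimal code with $\|D\beta\|_2\le\|x\|_2$.

### B. Inliers and outliers

**Assumption 1 (Signal model).** The inliers are $x_i=D^o\alpha_i+\varepsilon_i$, $1\le i\le n$, with $\|\varepsilon_i\|_2\le M_\varepsilon$. The $\alpha_i$ are independent copies of a vector $\alpha$ whose support $J$ is a uniformly random set of size $k$. With $s=\operatorname{sign}(\alpha_J)$,

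$$\|\alpha\|_2\le M_\alpha,\qquad \mathbb E[\alpha_Js^\top\mid J]=aI .$$

Thus $a$ is the quantity $\mathbb E|\alpha|$ of (1). These conditions are a subset of those in [1]. The outliers are arbitrary and may depend on the inliers.

### C. The dictionary: coherence and leverage

The cumulative coherence is $\mu_k=\max_{|J|\le k,\ j\notin J}\sum_{l\in J}|G_{jl}|$.

**Assumption 2 (Dictionary).** $D^o\in\mathcal D$ has rank $m$, $p\ge2m$, and $\mu:=\mu_k\le1/4$.

A lower frame bound is a number $A>0$ with $D^o(D^o)^\top\succeq AI$. Necessarily $A\le p/m$, so $R:=\sqrt{p/A}\ge\sqrt m$.

**Definition 1.** For $D$ of rank $m$, let

$$\Lambda(D)=\max\|\beta\|_\infty,\qquad C(D)=\max\|\beta\|_1,$$

where both maxima range over minimal codes with $\|D\beta\|_2\le1$. We call $\Lambda(D)$ the *leverage* of $D$, and write $\Lambda,C$ for the values at $D^o$.

The quantity $C(D)$ appears in [1]. By (2), it equals $\max_{u\in\mathcal K(D)}\|u\|_2$. Since $A\|u\|_2^2\le p$ on $\mathcal K(D^o)$, we have $C\le R$.

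### D. Main objective

For noiseless inliers, let $\tau^*$ be the supremum of those $\tau$ for which $D^o$ is a local minimum of $F^0$ under every outlier set of mass at most $\tau$. We want to compute $\tau^*$ and to show that it also governs $F^\lambda$ for small penalty and small noise.

## III. Main results

### A. The threshold of a given dictionary

**Theorem 1 (Leverage determines the threshold).** Under Assumptions 1 and 2, let $0<\eta\le1/16$, $0<\delta<1/2$ and

$$n\ge\frac{19M_\alpha^2}{\eta^2a^2\theta}\Big(mp\log\frac{15M_\alpha}{\eta a\theta}+\log\frac1\delta\Big).\tag{4}$$

With probability at least $1-2\delta$, both statements below hold.

**(a) Stability.** Let $\tau<(1-\frac72\mu-\eta)\,\theta a/(\Lambda+\theta C)$. There are $c_0,\lambda_0>0$ such that, for every outlier set of mass at most $\tau$:

- if $M_\varepsilon=0$, then $D^o$ is a strict local minimum of $F^0$;
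- if $\lambda+M_\varepsilon\le\lambda_0$, then $F^\lambda$ has a local minimum within $c_0(\lambda+M_\varepsilon)$ of $D^o$.

**(b) Breakdown.** Let $y$ be a unit vector with a minimal code $\beta$ that has at least two nonzero entries. Add the single outlier $n\tau y$, where $\tau\|\beta\|_\infty>(1+\eta)\frac{1+\mu}{1-\mu}\theta a$. Then:

- if $M_\varepsilon=0$, then $D^o$ is not a local minimum of $F^0$;
- if $\beta$ is the only minimal code of $y$, there are $r_0,\lambda_0>0$ such that $F^\lambda$ has no local minimum within $r_0$ of $D^o$ whenever $\lambda>0$ and $\lambda+M_\varepsilon\le\lambda_0$.

In particular,

$$\Big(1-\frac72\mu-\eta\Big)\frac{\theta a}{\Lambda+\theta C}\ \le\ \tau^*\ \le\ (1+\eta)\,\frac{1+\mu}{1-\mu}\,\frac{\theta a}{\Lambda}.\tag{5}$$

The numbers $c_0,r_0,\lambda_0$ may depend on $D^o$, the $\alpha_i$, $\tau$ and, in (b), $y$. We do not estimate them.

**Remark 1 (Exact constant).** Lemma 1 below gives $\Lambda>1$ and $\theta C\le\mu/\sqrt A$. So if $A\ge1$, as holds for tight frames and for dictionaries containing an orthonormal basis, then

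$$\tau^*=\big(1+O(\mu+\eta)\big)\,\frac kp\,\frac{\mathbb E|\alpha|}{\Lambda}.$$

Breakdown thus occurs when the outliers can place as much coefficient weight on one atom as all the inliers together. When $M_\alpha^2\asymp ka^2$, condition (4) asks for order $mp^2\log p$ samples.

For ill-conditioned dictionaries, the left side of (5) remains the best guarantee in this model, up to a constant.

**Proposition 1.** For every $D^o$ satisfying Assumption 2, there is a law of $\pm1$ coefficients satisfying Assumption 1 such that, almost surely for large $n$, $\tau^*\le10\,\theta a/(\Lambda+\theta C)$.

### B. Examples

Pairs of orthonormal bases and the spherical ensemble are the two overcomplete examples discussed in [1].

**Theorem 2 (Leverage of classical dictionaries).**

(a) If $m$ is a power of $4$ and $D^o$ is the union of the Dirac and Walsh–Hadamard bases, then $\Lambda^2=2/(1+m^{-1/2})$.

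(b) If the atoms are independent and uniform on the sphere, with $m\to\infty$, $p/m\to\infty$ and $\log p=o(m)$, then $\Lambda\to\sqrt2$ in probability.

Take $k=o(\sqrt m)$ in (a) and $k=o(\sqrt{m/\log p})$ in (b). Then $\mu\to0$ and $A\ge1$, with probability tending to one in the random case. Given enough samples, both dictionaries therefore have the threshold

$$\tau^*=(1+o(1))\,\frac{k\,\mathbb E|\alpha|}{\sqrt2\,p}.$$

For coefficients $\pm1$, this exceeds (1) by a factor of order at least $m^{3/2}$.

### C. The best guarantees in terms of the frame bound

Let $q$ be the power of two in $[16k,32k)$. Call $(k,m,p)$ *admissible* if $q^2$ divides $m$, $m$ divides $p$, and either $p=2m$, or $p>2m$ and $m\ge5q^2\log p$.

**Theorem 3 (Vanishing error: exponent $1/2$).** Take $\eta=1/16$ and work on the event of Theorem 1.

(a) For every dictionary satisfying Assumption 2, the conclusions of Theorem 1(a) hold if

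$$\tau<\frac a{16}\,\frac{k^2}p\sqrt{\frac Ap}.$$

(b) For every admissible $(k,m,p)$ and every $A\in(0,p/m]$, there is a dictionary with $\mu_1\le1/(8k)$ and lower frame bound $A$ for which one outlier produces both conclusions of Theorem 1(b) whenever

$$\tau>175\,a\,\frac{k^2}p\sqrt{\frac Ap}.$$

For $A=p/m$, this dictionary is a union of orthonormal bases.

**Example 1 (Two nearly identical pairs of bases).** For $p=2m$ and $A=2$, our dictionary is $[I,\ 2yy^\top-B]$. Here $B$ is block diagonal with Hadamard blocks, and the entries of $2yy^\top$ are at most $8/m$. The unperturbed pair $[I,-B]$ is a direct sum of Dirac–Hadamard pairs, up to signs, so its leverage is at most $\sqrt2$ and its threshold is of order $\theta a$. The perturbation preserves the frame bounds and at most doubles the coherence $\mu_1$. Yet it divides the threshold by a factor of order $\sqrt m/k$.

We now turn to the resolution prescribed in [1]. That paper assumes $\mu\le1/4$, $16k(\|D^o\|_2+1)^2\le p$ and $C_{\min}<C_{\max}$, where

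$$C_{\min}=\frac{24a^2}{\mathbb E\alpha^2}(\|D^o\|_2+1)\,\theta\,\|G-I\|_F,\qquad C_{\max}=\frac{2a}{7M_\alpha}(1-2\mu).$$

Under the hypotheses of [1, Theorem 2], the radius $r=\rho\lambda/a$ is at most $0.15$. With four times the stated sample size, the proof of that theorem shows, with the probability stated there, that

$$\frac{F^\lambda_{\rm in}(D)-F^\lambda_{\rm in}(D^o)}n\ge\frac{\mathbb E\alpha^2}{16a}\,\theta\,r\,(\rho-C_{\min})\quad\text{for all }D\in\mathcal D\text{ with }\|D-D^o\|_F=r.\tag{6}$$

**Theorem 4 (Prescribed resolution: exponent $1$).**

(a) Suppose that $\mu\le1/4$, $\lambda>0$, $r\le0.15$ and (6) holds. Then $F^\lambda$ has a local minimum within $r$ of $D^o$ for all outliers of mass

$$\tau<\frac1{80}\,\frac{\mathbb E\alpha^2}a\,\frac{k^{3/2}}p\,(\rho-C_{\min})\,\frac Ap .$$

(b) Take the dictionary of Theorem 3(b), independent uniform signs as nonzero coefficients, and no noise. Almost surely for large $n$, the following holds. If $\rho\ge C_{\min}$ and

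$$\tau>90\,\frac{k^{3/2}}p\,\rho\,\frac Ap,$$

then one outlier of mass $\tau$ leaves $F^\lambda$ without any local minimum within $\rho\lambda$ of $D^o$, for all sufficiently small $\lambda>0$. If $m\ge400k^{3/2}\sqrt p$, this example satisfies the dictionary and signal hypotheses of [1], with $C_{\min}\le C_{\max}/2$.

In both constructions $A$ can tend to zero with $k,m,p$ fixed. Hence neither exponent can be lowered, even under the hypotheses of [1].

## IV. Main steps of the analysis

We introduce a norm on perturbations of $D^o$ that bounds the increase of the inlier cost from below and the decrease of the outlier cost from above. An explicit perturbation then shows that this comparison is sharp.

### A. Preliminary estimates

We use the standard coherence bounds [11]. For $|J|\le k$ and $l\notin J$, in each of the operator norms on $\ell^1,\ell^2,\ell^\infty$,

$$\|G_J-I\|\le\mu,\qquad\|G_J^{-1}\|\le\frac1{1-\mu},\qquad\text{and so}\qquad\|(D_J^o)^+d_l\|_1\le\frac\mu{1-\mu}.\tag{7}$$

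In particular, $\alpha_i$ is the only minimal code of $D^o\alpha_i$. The next two lemmas are proved in Appendix A.

**Lemma 1.** Under Assumption 2:

(a) $\sum_{l\ne j}G_{jl}^2\le\mu^2p/k^2$ for all $j$, and $k^2\le2\mu^2m\le\mu^2p$. In particular $\theta\le\mu^2/k$.

(b) $1<\Lambda\le\frac43+\frac C{3k}$.

(c) $\Lambda(\cdot)$ and $C(\cdot)$ are upper semicontinuous at $D^o$.

**Lemma 2.** If $0.7\|z\|_2\le\|Dz\|_2\le1.3\|z\|_2$ for all $k'$-sparse $z$, then every $\beta$ satisfies $\|\beta\|_2\le1.5\|D\beta\|_2+3\|\beta\|_1/\sqrt{k'}$.

The following inequality applies to inliers and outliers alike.

**Lemma 3.** Let $\lambda\ge0$ and $D=D^o+W$. For a signal $x$, let $\beta$ be primal optimal at $D$ and let $u$ be dual optimal at $D^o$. Then $f_x^\lambda(D)-f_x^\lambda(D^o)\ge-\langle u,W\beta\rangle$.

*Proof.* Add $\|\beta\|_1\ge\langle u,D^o\beta\rangle$ to

$$\tfrac1{2\lambda}\|x-D\beta\|_2^2\ge\langle u,x-D\beta\rangle-\tfrac\lambda2\|u\|_2^2,$$

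and use (2). For $\lambda=0$, use $x=D\beta$ in place of the displayed inequality. ∎

### B. A norm adapted to the inliers

For $V=[v_1,\dots,v_p]$, put $\omega_j=\|v_j\|_{D^o}$ and define the norm

$$N(V)=\mathbb E_J\max_{j\in J}\omega_j .$$

**Lemma 4.** For all $b\in\mathbb R^p$, $\ \sum_j|b_j|\omega_j\le(\|b\|_\infty/\theta+\|b\|_1)\,N(V)$.

*Proof.* Integrating over the level sets of $\omega$ reduces the claim to $\omega=\mathbf 1_T$, with $|T|=t\ge1$. The variable $|J\cap T|$ has mean $t\theta$ and second moment at most $t\theta+t^2\theta^2$. Hence $\mathbb P(J\cap T\ne\emptyset)\ge t\theta/(1+t\theta)$. The right side of the claim is therefore at least

$$\frac1{1+t\theta}\,t\|b\|_\infty+\frac{t\theta}{1+t\theta}\,\|b\|_1 .$$

This is a convex combination of two upper bounds for $\sum_{j\in T}|b_j|$. ∎

Let $U_i\subset\mathcal K(D^o)$ be the set of certificates of $\alpha_i$, and let $S_i(V)=\max_{u\in U_i}\langle u,-V\alpha_i\rangle$. Call $V$ *tangent* if $v_j\perp d_j$ for all $j$.

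**Proposition 2 (Resistance of the inliers).** Under the hypotheses of Theorem 1, with probability at least $1-\delta$, every tangent $V$ satisfies

$$\frac1n\sum_iS_i(V)\ge\Big(1-\frac72\mu-\eta\Big)\,a\,N(V).$$

The proof, in Appendix B, lets each inlier spend all the slack of its certificate on the most perturbed atom of its support.

### C. The attack

**Lemma 5 (Limits of local minima).** Let $D_t\to D^o$ be local minima of $F^{\lambda_t}$, where $0<\lambda_t\to0$ and the training signals converge. Suppose each limiting signal has a unique minimal code $\beta_i$ in $D^o$. Along a subsequence, the dual solutions converge to certificates $u_i$ of $\beta_i$, and

$$\sum_i\beta_{ij}u_i\in\mathbb Rd_j\quad\text{for every }j,\tag{8}$$

where the sum runs over all training signals.

*Proof.* Freeze the codes at values optimal for $D_t$. This gives a smooth majorant of $F^{\lambda_t}$ that touches it at $D_t$, so $D_t$ is also a local minimum of the majorant. Its first-order condition is (8), written with the codes, dual solutions and atoms at $D_t$. These codes and dual solutions are bounded, because $D^o$ has rank $m$. Pass to a convergent subsequence, and use (3) to identify the limits. ∎

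**Proposition 3.** Let $\beta$ be a minimal code of a single outlier, with $\beta_l\ne0$. Put $\tilde d=\operatorname{sign}(\beta_l)d_l$ and $g_j=\langle\tilde d,d_j\rangle$. Suppose that some $z\in\mathbb R^p$ satisfies

$$\langle z,\beta\rangle-\sum_jz_jg_j|\beta_j|\ >\ \sum_{i=1}^n\Big(|\langle z,\alpha_i\rangle|+\sum_jz_jg_j|\alpha_{ij}|\Big).\tag{9}$$

Then the first conclusion of Theorem 1(b) holds. If $\beta$ is the only minimal code of the outlier, so does the second.

*Proof.* For small $t>0$, replace each $d_j$ by $(d_j+tz_j\tilde d)/\nu_j$, where $\nu_j=1+tz_jg_j+O(t^2)$ is the normalizing factor. Atom $l$ does not move. A signal with code $b$ in $D^o$ has the new code

$$(\nu_jb_j)_j-t\langle z,b\rangle\operatorname{sign}(\beta_l)\,e_l .$$

For $b=\alpha_i$, its $\ell^1$ norm is at most $\sum_j\nu_j|\alpha_{ij}|+t|\langle z,\alpha_i\rangle|$. For $b=\beta$, it equals $\sum_j\nu_j|\beta_j|-t\langle z,\beta\rangle$. By (9), $F^0$ strictly decreases.

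If $\beta$ is unique and the second conclusion fails, Lemma 5 applies. Take the inner product of (8) with $z_j(\tilde d-g_jd_j)$, which is orthogonal to $d_j$, and sum over $j$. Since $\beta_{ij}\langle u_i,d_j\rangle=|\beta_{ij}|$, we obtain

$$\sum_i\Big(\langle u_i,\tilde d\rangle\langle z,\beta_i\rangle-\sum_jz_jg_j|\beta_{ij}|\Big)=0 .$$

The outlier has $\langle u_i,\tilde d\rangle=1$, and every inlier has $|\langle u_i,\tilde d\rangle|\le1$. This contradicts (9). ∎

### D. Proof of Theorem 1

**(a)** Work on the event of Proposition 2. Let $D=D^o+W\in\mathcal D$. Since $\langle d_j,w_j\rangle=-\|w_j\|_2^2/2$, the matrix $W$ is within $\|W\|_F^2$ of a tangent matrix. As $W\to0$, the minimal codes of $D^o\alpha_i$ in $D$ tend to $\alpha_i$, by (3) and uniqueness. Lemma 3 and Proposition 2 therefore give

$$\frac1n\sum_i\big(\|D^o\alpha_i\|_D-\|\alpha_i\|_1\big)\ge\Big(1-\frac72\mu-\eta\Big)aN(W)-o(\|W\|_F).$$

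For the outliers, $|\langle u,W\beta\rangle|\le\sum_j|\beta_j|\,\|w_j\|_{D^o}$. So Lemmas 3 and 4 give, for every $\lambda\ge0$,

$$\frac1n\big(F^\lambda_{\rm out}(D)-F^\lambda_{\rm out}(D^o)\big)\ge-\tau\Big(\frac{\Lambda(D)}\theta+C(D)\Big)N(W).$$

By Lemma 1(c), there are $c,r_1>0$, independent of the outliers, such that the two left sides sum to at least $c\|W\|_F$ whenever $\|W\|_F\le r_1$. This proves the first claim.

Shrink $r_1$ so that $C(D)\le2C$ on this ball. Then (2) gives

$$\big|f^\lambda_{x_i}(D)-\|D^o\alpha_i\|_D\big|\le2\lambda C^2+2CM_\varepsilon .$$

Hence $F^\lambda>F^\lambda(D^o)$ on the sphere of radius $5(\lambda C^2+CM_\varepsilon)/c$, provided this radius lies in $(0,r_1]$. A minimizer over the enclosed ball is then a local minimum.

**(b)** Each $|\alpha_{ij}|$ lies in $[0,M_\alpha]$ and has mean $\theta a$. By Chernoff's bound and (4),

$$\max_j\sum_i|\alpha_{ij}|\le(1+\eta)n\theta a$$

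except with probability $p\exp(-\eta^2n\theta a/(3M_\alpha))\le\delta$. Choose $j$ with $|\beta_j|=\|\beta\|_\infty$ and $l\ne j$ with $\beta_l\ne0$. Apply Proposition 3 to the code $n\tau\beta$, with $z=\operatorname{sign}(\beta_j)e_j$. The left side of (9) is at least $(1-\mu)n\tau\|\beta\|_\infty$, and the right side is at most $(1+\mu)(1+\eta)n\theta a$.

Finally, $\Lambda>1$, so a code attaining $\Lambda$ has at least two nonzero entries. This gives (5). ∎

### E. Proof of Theorem 3

**(a)** Lemma 1 gives $R/k\ge2\sqrt2$ and

$$\Lambda+\theta C\le\frac43+\Big(\frac13+\frac1{16}\Big)\frac Rk\le\frac Rk .$$

Also $1-\frac72\mu-\eta\ge\frac1{16}$. Now apply Theorem 1(a).

**(b)** We arrange that all atoms have a small component along a unit vector $y$, and that the $2q$ atoms with the largest component sum to a multiple of $y$.

*Two bases.* Write $q=2^t$, index $\mathbb R^{q^2}$ by $\mathbb F_2^t\times\mathbb F_2^t$, and set

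$$K_{(b,c),(b',c')}=q^{-1}(-1)^{(b+b')\cdot(c+c')}.$$

The matrix $K$ is symmetric. Expanding the exponent shows that it is the orthogonal Walsh–Hadamard matrix, up to signs of rows and columns and a permutation of columns. Summing over $b'$ shows that $K$ fixes the indicator of each comb $\mathbb F_2^t\times\{c\}$. Hence it also fixes $\mathbf 1$.

Let $B$ be block diagonal with $m/q^2$ copies of $K$, and let $S$ be one comb in the first block. Define

$$h=(m+3q)^{-1/2},\qquad y=h(\mathbf 1+\mathbf 1_S),\qquad Q=2yy^\top-B .$$

Since $\|y\|_2=1$ and $By=y$, the matrix $Q$ is symmetric and orthogonal, and $Qy=y$. Let $T$ index the $2q$ columns of $[I,Q]$ that correspond to $S$. They sum to

$$\mathbf 1_S+Q\mathbf 1_S=4qh\,y .\tag{10}$$

They are linearly independent, because the off-diagonal block $Q_{SS}=(8h^2-1/q)\mathbf 1\mathbf 1^\top$ of their Gram matrix has norm $1-8qh^2<1$.

*More bases.* If $p>2m$, append $p/m-2$ independent matrices, each uniform among orthogonal $O$ with $O^\top y=m^{-1/2}\mathbf 1$. Write all $p$ columns as $h_jy+\psi_j$ with $\psi_j\perp y$. Then $h_j=2h$ on $T$ and $0<h_j<2h$ elsewhere.

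For two distinct columns of the same basis, $\langle\psi_j,\psi_l\rangle=-h_jh_l$. For a column of $I$ and one of $Q$, this inner product is $h_jh_l$ minus an entry of $B$. In the remaining cases, spherical concentration gives $\mathbb P(|\langle\psi_j,\psi_l\rangle|>1/q)\le2e^{-(m-1)/(2q^2)}$. By admissibility and a union bound, we may fix a realization with $|\langle\psi_j,\psi_l\rangle|\le1/q+4h^2$ for all $j\ne l$.

*Setting the frame bound.* Let $\sigma=\sqrt{Am/p}\le1$ and

$$d_j=\frac{\sigma h_jy+\psi_j}{\nu_j},\qquad\nu_j^2=1-(1-\sigma^2)h_j^2\in[1-4h^2,1].$$

As $h\le1/q\le1/16$, we have $\mu_1\le(1/q+8h^2)/(1-4h^2)\le2/q\le1/(8k)$. With $L=I-(1-\sigma)yy^\top$,

$$\tfrac pmL^2\preceq D^o(D^o)^\top\preceq1.02\,\tfrac pmL^2 .\tag{11}$$

So $A$ is a lower frame bound.

*The outlier.* Let $H$ be the common value of $\langle d_j,y\rangle$ for $j\in T$. Then $0<\langle d_j,y\rangle<H$ for $j\notin T$. By (10),

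$$\sum_{j\in T}d_j=2qHy,\qquad\text{and}\qquad H\le\frac{2\sigma}{\sqrt{m+3q-4}}\le\frac2R .\tag{12}$$

Thus $\beta=\mathbf 1_T/(2qH)$ is a minimal code of $y$, with certificate $y/H$. This certificate forces every minimal code of $y$ to be supported on $T$, where the atoms are independent. So $\beta$ is unique, and $\|\beta\|_\infty\ge R/(128k)$. Since $\frac{17}{16}\cdot\frac97\cdot128<175$, Theorem 1(b) applies. ∎

### F. Proof of Theorem 4

**(a)** Let $\|D-D^o\|_F=r$, and let $x$ be an outlier with optimal code $\beta$ at $D$. Only outliers with $f_x^\lambda(D)<f_x^\lambda(D^o)$ need a bound. For them,

$$\|\beta\|_1\le f_x^\lambda(D)<f^\lambda_x(D^o)\le\|x\|_{D^o}\le R\|x\|_2 .$$

Lemma 2 applies to $D$ with $k'=k$, since $\sqrt{3/4}-0.15>0.7$ and $\sqrt{5/4}+0.15<1.3$. As $R^2\ge m\ge k$, it gives $\|\beta\|_2\le5R\|x\|_2/\sqrt k$. In Lemma 3 we have $\|u\|_2\le R$. So the outliers lower $F^\lambda/n$ by at most $5\tau rR^2/\sqrt k$, which is less than the right side of (6). Hence $F^\lambda>F^\lambda(D^o)$ on the sphere of radius $r$.

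**(b)** Here $a=1$ and $\mu\le1/8$. Put $\bar u_i=((D^o_{J_i})^+)^\top s_i$. By the law of large numbers, almost surely for large $n$,

$$\frac1n\sum_i|T\cap J_i|^2\le4q\theta,\qquad\frac1n\sum_i\alpha_i\alpha_i^\top\preceq2\theta I,\qquad\Big|\frac1n\sum_i\sum_{j\in T}\alpha_{ij}\langle\bar u_i,y-Hd_j\rangle\Big|\le q\theta H .\tag{13}$$

Indeed, the first mean is at most $2q\theta(1+2q\theta)$, with $2q\theta\le1/16$. The second is $\theta I$. The third is $\mathbb E\sum_{j\in T\cap J}[(G_J^{-1}-I)(D^o_J)^\top y]_j$, whose absolute value is at most $2q\theta H/7$ by (7).

Add the outlier $n\tau y$. Suppose there are local minima $D_t$ with $\|D_t-D^o\|_F\le\rho\lambda_t$ and $\lambda_t\to0$. Along a subsequence, $(D_t-D^o)/\lambda_t\to V$ with $\|V\|_F\le\rho$, and Lemma 5 supplies certificates $u_i$.

By (2), the dual solution for a signal $x$ is the Euclidean projection of $x/\lambda_t$ onto $\mathcal K(D_t)$. For the signal $D_t\alpha_i$ and large $t$, conditions (3) and (7) show that this solution is $((D_t)_{J_i}^+)^\top s_i$. Projections are nonexpansive, so comparison with the signal $D^o\alpha_i$ gives, in the limit,

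$$\|u_i-\bar u_i\|_2\le\|V\alpha_i\|_2 .$$

For $j\in T$, the vector $y-Hd_j$ is orthogonal to $d_j$ and has norm at most one. Take its inner product with (8) and sum over $T$. By (12), the outlier contributes $n\tau(H^{-2}-1)$. Using (13) and Cauchy–Schwarz,

$$\tau(H^{-2}-1)\le q\theta H+\frac1n\sum_i|T\cap J_i|\,\|V\alpha_i\|_2\le\theta\big(qH+\sqrt{8q}\,\rho\big).$$

Since $\|G-I\|_F^2\ge p^2/m-p\ge p^2/(2m)$, we have $\rho\ge C_{\min}\ge33k/\sqrt m$. Hence $qH\le64k/\sqrt m\le2\rho$. Also $\sqrt{8q}\le16\sqrt k$ and $H^{-2}-1\ge R^2/5$. Therefore $\tau\le90\,\theta\sqrt k\,\rho/R^2$, a contradiction.

It remains to check the hypotheses of [1]. By (11), $\|D^o\|_2+1\le1.72\sqrt{p/m}$ and $\|G-I\|_F\le1.02p/\sqrt m$. As $m\ge256k^2$, this gives $16k(\|D^o\|_2+1)^2\le p$. It also gives $C_{\min}\le42.2k\sqrt p/m$, while $C_{\max}\ge3/(14\sqrt k)$. So $C_{\min}\le C_{\max}/2$ when $m\ge400k^{3/2}\sqrt p$. ∎

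## V. Conclusion and discussion

For well-conditioned incoherent dictionaries, the resolution-independent robustness found in [1] is governed by the leverage. For Dirac–Hadamard and random dictionaries, the true threshold is far above (1). However, no analysis that uses only the hypotheses of [1] and the lower frame bound can improve the exponents in Theorems 3 and 4.

Several questions remain open. The neighborhoods in Theorem 1 are not explicit, and we have not determined the size of the error above the threshold. Theorem 4(b) holds for every $\rho\ge C_{\min}$, but (6) supplies a matching guarantee only for $\rho<C_{\max}$. Finally, our proofs use coherence, and the threshold at the larger sparsity levels allowed by a restricted isometry property is not settled here.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The set $\{b:\|b\|_\infty\le1,\ \|b\|_1\le k\}$ is the convex hull of the vectors in $\{0,\pm1\}^p$ with at most $k$ nonzero entries. Therefore

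$$\sum_{l\ne j}|G_{jl}||b_l|\le\mu\max(\|b\|_\infty,\|b\|_1/k).\tag{14}$$

Taking $b=\mathbf 1$ gives $\sum_{l\ne j}|G_{jl}|\le\mu p/k$. Taking $b$ to be column $j$ of $G-I$ then gives $\sum_{l\ne j}G_{jl}^2\le\mu^2\max(1,p/k^2)$. Since $\|G\|_F^2\ge p^2/m$, one of these sums is at least $p/m-1\ge p/(2m)\ge1$. So the maximum equals $p/k^2$, and $k^2\le2\mu^2m$. This proves (a).

For $x=D^o\beta$ we have $\beta_j=\langle d_j,x\rangle-\sum_{l\ne j}G_{jl}\beta_l$. By (14), $\Lambda\le1+\mu(\Lambda+C/k)$, which gives the upper bound in (b). Since $p>m$, some $G_{jl}$ with $j\ne l$ is nonzero. All 2-sparse vectors are minimal codes, as $\mu_1<1/3$ [11]. The vector $d_j-G_{jl}d_l$ has norm less than one, so $\Lambda>1$.

For (c), the sets $\mathcal K(D)$ are uniformly bounded near $D^o$, and so are the minimal codes of unit vectors. Conditions (3) pass to the limit as $D\to D^o$. ∎

*Lemma 2.* Split $\beta$ into blocks $\beta^0,\beta^1,\dots$ of $k'$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|\beta^i\|_2\le\|\beta\|_1/\sqrt{k'}$, and so $0.7\|\beta^0\|_2\le\|D\beta\|_2+1.3\|\beta\|_1/\sqrt{k'}$. The triangle inequality finishes the proof. ∎

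### B. Proof of Proposition 2

Write $D=D^o$, $N=N(V)$ and $S=S_1$.

**Step 1: a certificate.** Order the atoms so that $\omega_1\ge\dots\ge\omega_p$, and let $j^*=\min J$. Then $N=\mathbb E\omega_{j^*}$. By (2), there are $\zeta_j\in\mathcal K(D)$ with $\langle\zeta_j,v_j\rangle=-\omega_j$. Set

$$u=(D_J^+)^\top s+(1-2\mu)\,s_{j^*}(I-P_J)\zeta_{j^*}.$$

Then $D_J^\top u=s$. For $l\notin J$, (7) gives

$$|\langle u,d_l\rangle|\le\frac\mu{1-\mu}+(1-2\mu)\Big(1+\frac\mu{1-\mu}\Big)=1 .$$

So $u$ is a certificate of $\alpha$. Using $\mathbb E[\alpha_Js^\top\mid J]=aI$ and $|\langle\zeta_j,P_Jv_j\rangle|\le\|D_J^+v_j\|_1$, we obtain

$$\frac{\mathbb ES(V)}a\ge(1-2\mu)\big(N-\mathbb E\|D_J^+v_{j^*}\|_1\big)-\mathbb E\operatorname{Tr}(D_J^+V_J).\tag{15}$$

In the next two steps we use that $v_j$ is $\omega_j$ times a convex combination of signed atoms, and that $v_j\perp d_j$.

**Step 2: the projection term.** For any atom $d_i$, we have $\|D_{J\setminus\{j\}}^\top d_i\|_1\le\mu+\mathbf 1_{i\in J\setminus\{j\}}$. Given $j^*=j$, the event $i\in J\setminus\{j\}$ has probability at most $\pi_j=(k-1)/(p-j)$, with equality for $i=p$. (For $k=1$, set $\pi_j=0$.) Hence

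$$\mathbb E\|D_J^\top v_{j^*}\|_1\le\mu N+\mathbb E[\pi_{j^*}\omega_{j^*}].$$

The sequence $\pi_j$ is nondecreasing and $\omega_j$ is nonincreasing. By Chebyshev's association inequality, the last term is at most $N\,\mathbb E\pi_{j^*}\le N\,\mathbb P(p\in J)=\theta N$. By (7) and $\theta\le\mu^2$,

$$(1-2\mu)\,\mathbb E\|D_J^+v_{j^*}\|_1\le(1-2\mu)\frac{\mu+\mu^2}{1-\mu}N\le\mu N .$$

**Step 3: the trace term.** Fix $j\in J$ and put $J'=J\setminus\{j\}$. The row of $D_J^+$ indexed by $j$ is $(I-P_{J'})d_j/\|(I-P_{J'})d_j\|_2^2$. So the corresponding diagonal entry of $D_J^+V_J$ is

$$-\frac{\langle d_j,P_{J'}v_j\rangle}{1-\|P_{J'}d_j\|_2^2},\qquad\text{where}\qquad\|P_{J'}d_j\|_2^2\le\frac{\mu^2}{1-\mu}\le\frac1{12}.$$

If $i\in J'$, then $|\langle d_j,P_{J'}d_i\rangle|\le\mu$. If $i\notin J'$, this quantity is at most $\frac1{2(1-\mu)}\sum_{l\in J'}(G_{lj}^2+G_{li}^2)$. Given $j\in J$, each index belongs to $J'$ with probability at most $\theta$. Lemma 1(a) gives

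$$\mathbb E\big[\,|\langle d_j,P_{J'}d_i\rangle|\ \big|\ j\in J\big]\le\theta\mu+\frac\theta{1-\mu}\frac{\mu^2p}{k^2}\le\frac1k\Big(\mu^3+\frac{\mu^2}{1-\mu}\Big)\le\frac{19\mu}{48k}.$$

Since $\frac1p\sum_j\omega_j\le N$,

$$|\mathbb E\operatorname{Tr}(D_J^+V_J)|\le\frac{12}{11}\cdot\frac{19\mu}{48k}\cdot\theta\sum_j\omega_j\le\frac\mu2N .$$

With (15) and Step 2, this yields $\mathbb ES(V)\ge(1-\frac72\mu)aN$.

**Step 4: concentration.** Lemma 4 with $b=\omega/\|\omega\|_2$ gives $\|\omega\|_2\le(1/\theta+\sqrt p)N\le5N/(4\theta)$. Put $L=5M_\alpha/(4\theta)$. For $u\in\mathcal K(D)$ we have $|\langle u,V\alpha\rangle|\le M_\alpha\|\omega_J\|_2$. So $S$ is $L$-Lipschitz for the norm $N$. When $N(V)=1$, we also have $|S(V)|\le L$ and $\mathbb ES(V)^2\le\theta L^2$.

Since $a\le\theta L$, Bernstein's inequality gives, for such $V$,

$$\mathbb P\Big(\frac1n\sum_iS_i(V)<\mathbb ES(V)-\frac{\eta a}2\Big)\le\exp\Big(-\frac{n\eta^2a^2}{12\,\theta L^2}\Big)\le\exp\Big(-\frac{n\eta^2a^2\theta}{19M_\alpha^2}\Big).$$

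The $N$-unit sphere of the tangent space has an $\eta a/(4L)$-net of size at most $(15M_\alpha/(\eta a\theta))^{mp}$. A union bound, (4) and the Lipschitz property finish the proof. ∎

### C. Proof of Proposition 1

If $\theta C\le\Lambda$, independent signs suffice by (5). Otherwise $C>\Lambda/\theta\ge16$. Choose a unit vector $y$ with a minimal code $\beta$ such that $\|\beta\|_1=C$. Choose $z\in\{\pm1\}^p$ agreeing with the signs of $\beta$ on its support.

Let $k'\in\{k,k+1\}$ be even. With probability $1/k'$, draw $\epsilon$ uniformly from $\{\pm\mathbf 1\}\subset\mathbb R^{k'}$. Otherwise draw it uniformly among sign vectors of sum zero. Two distinct entries have correlation

$$\frac1{k'}-\Big(1-\frac1{k'}\Big)\frac1{k'-1}=0 .$$

Let $\alpha_J$ be the entrywise product of $z_J$ with the first $k$ entries of $\epsilon$. Assumption 1 holds with $a=1$, and $\mathbb E|\langle z,\alpha\rangle|\le2$.

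Apply Proposition 3 to the outlier $n\tau y$. The left side of (9) is $n\tau(C-\langle\tilde d,y\rangle)\ge n\tau(C-1)$. Since $\sum_{j\in J}|g_j|\le1+\mu$, the right side is almost surely at most $n(4+\mu)$ for large $n$. Therefore

$$\tau^*\le\frac{4.25}{C-1}\le\frac5C\le\frac{10\,\theta}{\Lambda+\theta C}.\qquad∎$$

### D. Proof of Theorem 2

Let $\beta$ be a minimal code of a unit vector $x$, with certificate $u$ and $\beta_j>0$. For $t\ge0$, expand $\langle d_j+tu,x\rangle$ and use $\|d_j+tu\|_2^2\le1+2t+t^2C^2$. This gives

$$(1+t)\beta_j\le\sqrt{1+2t+t^2C^2}+\sum_{l\ne j}(|G_{jl}|-t)_+|\beta_l| .\tag{16}$$

**(a)** We may take $D^o=[I,K]$, with $K$ as in Section IV-E and $q=\sqrt m$. Here $C\le q$, so (16) with $t=1/q$ gives $\Lambda^2\le2/(1+1/q)$.

Conversely, $(D^o)^\top\mathbf 1=\mathbf 1$, so every nonnegative vector is a minimal code. The first row of $K$ sums to one, so it has $(m-q)/2$ negative entries. The vector

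$$x=e_1+\frac1q\sum_{l:\,K_{1l}<0}Ke_l$$

has $\|x\|_2^2=1-(m-q)/(2m)=(1+1/q)/2$, and its displayed code has an entry equal to one. This proves equality.

**(b)** Write $d_j=\gamma_j/\|\gamma_j\|_2$ with independent $\gamma_j\sim\mathcal N(0,I/m)$. Put $\ell=\log(p/m)\to\infty$ and $t=\sqrt{2\ell/m}\to0$. All statements below hold with probability tending to one.

Gaussian tail bounds give $\max_j|\|\gamma_j\|_2-1|=o(1)$ and $\mu_1=o(1)$. They also give two facts about a standard Gaussian vector $g$ of dimension $p$ or $p-1$.

- **(G1)** At least $m$ entries exceed $(1-o(1))\sqrt{2\ell}$ in absolute value. Indeed, for fixed $\kappa\in(0,1)$, the number above $(1-\kappa)\sqrt{2\ell}$ is binomial, and its mean divided by $m$ tends to infinity.
- **(G2)** $\mathbb E\|(|g|-\sqrt{2\ell})_+\|_2^2\le2p\,e^{-\ell}(2\ell)^{-3/2}=o(m)$.

*Upper bound.* Let $\phi(u)$ be the average of the $m$ largest numbers $\sqrt m\,|\langle\gamma_j,u\rangle|$. This is a seminorm in $u$. For a fixed unit $u$, it is an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector, with mean $\bar\phi\ge(1-o(1))\sqrt{2\ell}$ by (G1). Hence

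$$\mathbb P(|\phi(u)-\bar\phi|>\kappa\bar\phi)\le2e^{-m\kappa^2\bar\phi^2/2}.$$

As $\bar\phi\to\infty$, a union bound covers a $\kappa$-net of size $(3/\kappa)^m$. The triangle inequality then gives $\phi\ge(1-O(\kappa))\bar\phi$ on the whole sphere. Since $\kappa$ is arbitrary, $C\le(1+o(1))/t$.

By the restricted isometry theorem for Gaussian matrices [12, Theorem 9.2], the hypothesis of Lemma 2 holds with $k'=\lfloor cm/\ell\rfloor$ for a small absolute constant $c>0$. So all minimal codes of unit vectors satisfy $\|\beta\|_2=O(1)$.

By (G2), Gaussian concentration conditional on $d_j$, and a union bound over $j$,

$$\max_j\Big(\sum_{l\ne j}(|\langle d_j,\gamma_l\rangle|-t)_+^2\Big)^{1/2}=o(1)+O\big(\sqrt{\log p/m}\big)=o(1).$$

Apply (16) with $t/\min_l\|\gamma_l\|_2$ in place of $t$, and use Cauchy–Schwarz on the last sum. This gives $\Lambda\le\sqrt2+o(1)$.

*Lower bound.* Fix $\kappa\in(0,1)$ and let $k''=\lfloor(1-\kappa)/t^2\rfloor$, so that $k''\to\infty$ and $k''=o(m)$. Condition on $d_1$. For $l\ge2$, write $\gamma_l=\xi_ld_1+\gamma_l'$ with $\gamma'_l\perp d_1$. Changing signs of atoms, assume $\xi_l\le0$. Let $T$ index the $k''$ largest $|\xi_l|$, and let $T'=\{2,\dots,p\}\setminus T$. The matrix $\Gamma'=[\gamma_2',\dots,\gamma_p']$ is Gaussian on $d_1^\perp$ and independent of the $\xi_l$.

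Let $Z$ be the set of unit vectors $z\in\mathbb R^{p-1}$ with $\|z_{T'}\|_1\le(1+\kappa/2)\|z_T\|_1$. For $z\in Z$,

$$\langle g,z\rangle\le\|g_T\|_2+(1+\kappa/2)\sqrt{2\ell k''}+\|(|g|-\sqrt{2\ell})_+\|_2 .$$

By (G2), the Gaussian width $w(Z)=\mathbb E\sup_{z\in Z}\langle g,z\rangle$ is at most $\big((1+\kappa/2)\sqrt{1-\kappa}+o(1)\big)\sqrt m$. Note that $(1+\kappa/2)\sqrt{1-\kappa}<1$.

Gordon's escape theorem [12, Theorem 9.21], used here as in [13], states that if $w(Z)<\sqrt{m-2}$, then

$$\mathbb P(\ker\Gamma'\cap Z\ne\emptyset)\le\exp\big(-(\sqrt{m-2}-w(Z))^2/2\big).$$

So $\ker\Gamma'$ misses $Z$.

If $D^oz=0$, then $(z_l/\|\gamma_l\|_2)_{l\ge2}\in\ker\Gamma'$, and hence $\|z_{T'}\|_1\ge(1+\kappa/3)\|z_T\|_1$. Taking the inner product of $D^oz=0$ with $d_1$ gives $|z_1|\le2\mu_1\|z_{T'}\|_1$. Therefore $|z_1|+\|z_T\|_1\le\|z_{T'}\|_1$ on $\ker D^o$. It follows that every vector supported on $\{1\}\cup T$ is a minimal code.

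Put $b=\sum_{l\in T}|\xi_l|$ and $v=\|\sum_{l\in T}\gamma_l'\|_2^2$. By (G1), $b\ge(1-o(1))k''t$. By independence, $v=(1+o(1))k''$. The vector

$$x=d_1+\frac b{b^2+v}\sum_{l\in T}\gamma_l$$

has a minimal code with first entry one, and $\|x\|_2^2=v/(b^2+v)$. Hence $\Lambda^2\ge1+b^2/v\ge2-\kappa-o(1)$. Since $\kappa$ is arbitrary, the proof is complete. ∎
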